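\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\poly}{poly}

\title{Distribution-Free Robustness by Gradient Descent:\\
A Short Proof for Regression and Contextual Bandits\\ with Huber Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

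\begin{document}
\maketitle

\begin{abstract}
Chen, Koehler, Moitra and Yau gave polynomial-time algorithms for linear regression and linear contextual bandits when the covariates are arbitrary and each response is corrupted with probability $\eta<1/2$. Their proof combines a landscape analysis of alternating minimization over a semidefinite program, a sum-of-squares argument, and a reduction from online to offline regression through a separation oracle. \emph{Can the same guarantees be proved directly?}

We show that they can. We run projected gradient descent on two objects at once: a linear predictor, and a quadratic form that predicts the squared error of that predictor. The analysis rests on one scalar inequality, proved by completing a square. It covers every $\eta<1/2$, online and offline, in any dimension. It also improves the sublinear part of the regret to $\widetilde O(\sqrt T)$ for online regression and $\widetilde O(T^{3/4})$ for contextual bandits, with no dependence on the dimension.
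\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

Consider linear regression with responses $y_t=\ip{w^*,x_t}+\xi_t$, where $x_t\in\R^d$, $\|x_t\|\le1$, $\|w^*\|\le R$, and the noise is $\sigma^2$-subgaussian. In Huber's contamination model \cite{Hub64}, each response is replaced with probability $\eta$ by a value that an adversary chooses. Most guarantees for this problem need the covariates to come from a well-behaved distribution, and so do not apply to online learning.

Chen, Koehler, Moitra and Yau \cite{CKMY21} removed this requirement. For arbitrary covariates they obtained prediction error $O(\sigma\eta\sqrt{\log(1/\eta)})$, plus terms that vanish as the sample grows. The difficulty is to keep $R$ out of the leading term, and they proved that no convex $M$-estimator does so.

Their argument has three parts. For $\eta<1/3$ they alternate between least squares and a semidefinite program, and show that all approximate stationary points are accurate. This fails for larger $\eta$, where they turn to a degree-4 sum-of-squares relaxation. To predict online, they use the offline estimator as a separation oracle for a cutting plane method or, in high dimension, for gradient descent. This paper is about the following question.

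\begin{quote}
\emph{Is there a single update rule that achieves all of these guarantees and can be analyzed one example at a time?}
\end{quote}

\noindent We give such a rule. Its analysis needs only the regret bound of online gradient descent and standard concentration inequalities. No result of \cite{CKMY21} is used.

\subsection{Our Results}

We reprove the three main algorithmic theorems of \cite{CKMY21}. As in that paper, we assume throughout that $\sigma=O(R)$, and in the introduction we take $\eta<0.499$ and a well-specified model. The formal statements allow any $\eta<1/2$ and misspecification.

\paragraph{Offline regression.} Here the covariates are fixed, and the corrupted responses may depend on all of the randomness in the problem. Let $L=\log(\min(n,d)/\delta)$.

\begin{theorem}[\cite{CKMY21}; see Theorem~\ref{thm:offline} for a sharper bound]\label{thm:intro-offline}
Suppose that $\eta<0.499$, and that $\eta=0$ or $n\gtrsim L/\eta$. In polynomial time one can compute $\hat w$ such that, with probability at least $1-\delta$,
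\begin{equation}\label{eq:ckmy}
\begin{split}
\sqrt{\frac1n\sum_{t=1}^n\ip{\hat w-w^*,x_t}^2}
&\lesssim \eta\sigma\sqrt{\log(1/\eta)}
+\eta^{3/8}\sqrt{R\sigma}\,\Big(\frac{L\log(1/\eta)}{n}\Big)^{1/8}
+R\Big(\frac{\eta L}{n}\Big)^{1/4}\\
&\quad+\min\bigg\{\sigma\sqrt{\frac{d+\log(1/\delta)}{n}},\ \sqrt{R\sigma}\,\Big(\frac{\log(1/\delta)}{n}\Big)^{1/4}\bigg\}.
\end{split}
\end{equation}
\end{theorem}

\paragraph{Online regression.} Now the covariates are chosen adaptively, and each prediction $\hat y_t$ is made before $y_t$ is seen.

\begin{theorem}[Informal version of Theorem~\ref{thm:online}]\label{thm:intro-online}
For $\eta<0.499$ there is a polynomial-time online algorithm such that, with probability $1-1/\poly(T)$,
\[
\sum_{t=1}^T(\hat y_t-\ip{w^*,x_t})^2\lesssim\sigma^2\eta^2\log(1/\eta)\,T+R^2\sqrt T\log T .
\]
\end{theorem}

The leading term is that of \cite{CKMY21}. Up to logarithms, the sublinear term there grows like $d^{1/6}T^{5/6}$, or like $T^{9/10}$ in the dimension-free version.

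\paragraph{Contextual bandits.} Like \cite{CKMY21}, we pass from regression to bandits by the reduction of Foster and Rakhlin \cite{FR20}.

\begin{theorem}[Informal version of Theorem~\ref{thm:bandits}]\label{thm:intro-bandits}
For linear contextual bandits with $K$ actions and contamination rate $\eta<0.499$, there is a polynomial-time algorithm whose clean regret against any fixed policy, in expectation and with probability $1-1/\poly(T)$, is
\[
O\Big(\sigma\eta\sqrt{K\log(1/\eta)}\;T+R\sqrt{K\log T}\;T^{3/4}\Big).
\]
\end{theorem}

The corresponding sublinear terms in \cite{CKMY21} grow like $d^{1/12}T^{11/12}$ and $T^{19/20}$.

\paragraph{Scope.} Appendix~\ref{app:compare} checks our bounds against the formal versions of these three theorems in \cite{CKMY21}. There is one difference, which arises only in the online and bandit bounds, for a misspecified model, as $\eta\to1/2$. Our misspecification term carries a factor $1/(1-2\eta)$. The proof in \cite{CKMY21} also incurs this factor, but the printed statements omit it. We do not revisit the lower bounds of that paper or its heavy-tailed and random-design extensions.

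\subsection{Roadmap}

Section~\ref{sec:overview} presents the argument in its simplest case, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prelims} defines the models and states three concentration inequalities. Section~\ref{sec:offline} gives the update rule and the key inequality, and proves Theorem~\ref{thm:intro-offline}. Sections~\ref{sec:online} and~\ref{sec:bandits} prove Theorems~\ref{thm:intro-online} and~\ref{thm:intro-bandits}. Appendix~\ref{app:reduction} proves the lemma behind the bandit reduction.

\section{Technical Overview}\label{sec:overview}

Take $R=1$. For a predictor $w$ and an example $(x,y)$, write $\hat y=\ip{w,x}$. We observe the residual $r=\hat y-y$, and we want to control the error $\Delta=\hat y-\ip{w^*,x}$.

\paragraph{Learning the size of the error.} Suppose we knew $|\Delta|$ at every $x$. We could then discount residuals much larger than $|\Delta|$. A corrupted example would set us back by $O(\Delta^2)$, which is comparable to the gain from a clean one. We do not know $|\Delta|$, but its square is \emph{linear} in features that we do know:
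\[
\Delta^2=\phi^\top V^*\phi,\qquad\text{where }\phi=(x,\hat y)\text{ and }V^*=(w^*,-1)(w^*,-1)^\top .
\]
So we learn $V^*$ along with $w^*$. We keep a matrix $V\succeq0$, use $v=\phi^\top V\phi$ as a guess for $\Delta^2$, and give the example the weight $\lambda=v/(v+r^2)$. Then we take a projected step from $(w,V)$ against the direction
\[
G=\big(4\lambda r\,x,\ (2\lambda-1)\,\phi\phi^\top\big).
\]
This is a weighted least squares step for $w$. It raises $v$ if $r^2>v$ and lowers it if $r^2<v$.

\paragraph{Why the breakdown point is $1/2$.} Call $P=\ip{G,(w,V)-(w^*,V^*)}$ the \emph{progress} of the step. Using $\lambda(v+r^2)=v$,
\[
P=4\lambda r\Delta+(2\lambda-1)(v-\Delta^2)=v+\Delta^2-2\lambda(r-\Delta)^2 .
\]
On a clean example $r-\Delta=-\xi$, so $P\ge(v+\Delta^2)-2\xi^2$. On any example, Cauchy--Schwarz gives $v(r-\Delta)^2\le(v+r^2)(v+\Delta^2)$, so $P\ge-(v+\Delta^2)$. Up to noise, a corrupted example therefore loses at most what a clean one gains. The total progress of $T$ steps of online gradient descent is $O(\sqrt T)$, and $v$ and $\Delta$ are fixed before the contamination coin is tossed. Hence
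\[
(1-2\eta)\,\E\sum_{t=1}^T\Delta_t^2\le2\sigma^2T+O(\sqrt T).
\]
This calculation replaces both the sum-of-squares argument and the online-to-offline reduction. We never need to show that $v$ is an accurate guess.

\paragraph{Small $\eta$.} To improve $\sigma^2$ to $\sigma^2\eta^2\log(1/\eta)$, we give full weight to all residuals below a level $\tau\approx\sigma\sqrt{\log(1/\eta)}$. Apart from a small tail, the noise then enters $P$ only through a mean-zero multiple of $\xi\Delta$. In exchange, a corrupted example can cost an extra $O(\tau|\Delta|)$. The expected progress is still positive once $|\Delta|\gg\eta\tau$.

\paragraph{The offline problem.} The offline adversary sees all the coins, so we cannot take expectations step by step. However, for a fixed state $(w,V)$, both $v$ and $\Delta^2$ are quadratic forms in $x$. The matrix Chernoff bound shows that the corrupted examples carry at most about an $\eta$ fraction of every such form. So the same inequality applies to the direction $G$ averaged over the data.

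\section{Related Work}\label{sec:related}

\paragraph{Robust regression with corrupted responses.} The closest work is \cite{CKMY21}, and we know of no other proof of its theorems. The formulation and the leading terms are theirs. So is the observation that randomly placed corruptions occupy an $\eta$ fraction of the empirical covariance. They impose this as a constraint, while we use it only in the analysis. Their lower bound concerns a fixed convex loss of the residual, and does not apply to our weights, which depend on $x$ through $v$.

Under assumptions on the covariates, convex $M$-estimators do work \cite{DT19,Chi20}, and \cite{DGKPX26} determines the minimax rate for Gaussian covariates. Pesme and Flammarion \cite{PF20} analyze stochastic gradient descent on the $\ell_1$ loss for Gaussian covariates and oblivious corruptions. When $\sigma=0$, Diakonikolas, Park and Tzamos \cite{DPT21} recover $w^*$ exactly for every $\eta<1/2$ by $\ell_1$ regression in radial isotropic position.

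\paragraph{Joint estimation of location and scale.} Fitting a scale together with a location goes back to Huber \cite{Hub64}. Our weights are the classical ones for the Cauchy and Student likelihoods \cite{KT91,MM02}. Indeed, the pair $(4\lambda r,\,2\lambda-1)$ of Section~\ref{sec:overview} is $2v$ times the gradient in $(r,v)$ of the Cauchy negative log-likelihood $\log(v+r^2)-\frac12\log v$. Multiplying a likelihood gradient by a power of the predicted variance is also a known device in training heteroscedastic models \cite{STAM22}. What we add is the quadratic model for the scale, whose target is the learner's own squared error, and the resulting progress inequality.

\paragraph{First-order methods in robust statistics.} Hopkins, Li and Zhang \cite{HLZ20} simplified robust mean estimation through regret minimization. Zhu, Jiao and Steinhardt \cite{ZJS20} run low-regret algorithms along directions that need not be gradients but correlate with the direction to the truth. Our analysis follows the same principle. Those works update weights on a fixed sample and assume moment bounds on the clean data.

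\paragraph{Robustness for bandits.} Linear contextual bandits with Huber contamination were introduced in \cite{KPK19}, under assumptions on the contexts. The reduction we use is due to Foster and Rakhlin \cite{FR20}, building on Abe and Long \cite{AL99}.

\section{Preliminaries}\label{sec:prelims}

\subsection{Formal Description of Models}

Fix a filtration $(\calF_t)$ and write $\E_t=\E[\,\cdot\mid\calF_t]$. One should think of $\calF_t$ as the history up to and including the choice of $x_t$. A variable $\xi$ is $\sigma^2$-subgaussian if $\E e^{c\xi}\le e^{c^2\sigma^2/2}$ for all real $c$.

\begin{definition}[Huber-contaminated regression]\label{def:regression}
Let $\|w^*\|\le R$. Round $t$ has an $\calF_t$-measurable covariate $x_t\in\R^d$ with $\|x_t\|\le1$. It also has a coin $\gamma_t\in\{0,1\}$ and noise $\xi_t$, both $\calF_{t+1}$-measurable. We assume that $\E_t\gamma_t\le\eta$, and that $\xi_t$ is $\sigma^2$-subgaussian given $\calF_t$ and $\gamma_t$. The clean response is $y_t^*=\ip{w^*,x_t}+\epsilon_t$, where $|\epsilon_t|\le\epsilon$. If $\gamma_t=0$ the learner observes $y_t=y_t^*+\xi_t$. If $\gamma_t=1$ then $y_t$ is arbitrary, and we set $\xi_t=0$.
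\end{definition}

\paragraph{Offline regression.} The learner receives $n$ examples at once. The $\epsilon_t$ and the corrupted responses may depend on all the randomness, including that of later rounds. The covariates are \emph{oblivious} if they are deterministic, and \emph{adaptive} in general.

\paragraph{Online regression.} There are $T$ rounds. The learner predicts $\hat y_t$ from $x_t$ and the earlier examples, and $y_t$ is $\calF_{t+1}$-measurable.

\begin{definition}[Huber-contaminated linear contextual bandits]\label{def:bandits}
In round $t$, Nature adaptively chooses a context $z_t=(z_{t1},\dots,z_{tK})$ with $\|z_{ta}\|\le1$, and the learner chooses an action $a_t\in[K]$. A coin $\gamma_t$ then comes up $1$ with conditional probability at most $\eta$. The clean loss of action $a$ is $\ell_t^*(a)=\ip{w^*,z_{ta}}+\epsilon_t(a)+\xi_t(a)$. Here $\|w^*\|\le R$, $|\epsilon_t(a)|\le\epsilon$, and $\xi_t(a)$ is $\sigma^2$-subgaussian given the past and $z_t,a_t,\gamma_t$. The learner observes $\ell_t^*(a_t)$ if $\gamma_t=0$, and otherwise a value that the adversary chooses from the history so far. The clean regret against a policy $\pi$ is
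\[
\Reg(\pi)=\sum_{t=1}^T\big(\ell_t^*(a_t)-\ell_t^*(\pi(z_t))\big).
\]
\end{definition}

\paragraph{Model assumptions.} As in \cite{CKMY21}, we assume $\sigma,\epsilon=O(R)$. The algorithms are given the bounds $\eta,\sigma,\epsilon,R$ and the failure probability $\delta\le1/2$. Theorems are stated for general $R$, but \emph{in algorithms, lemmas and proofs we rescale so that $R=1$}. For $0<\eta<1/2$ we put
\[
\kappa=1-2\eta,\qquad\tau=9\sigma\sqrt{\log(1/\eta)} ,
\]
and note that $\tau\ge\sigma$.

\subsection{Technical Preliminaries}

We write $a\lesssim b$ or $a=O(b)$ for inequality up to an absolute constant. Also $a_+=\max(a,0)$ and $\|x\|_A^2=x^\top Ax$. Matrices carry the Frobenius inner product. A union bound over constantly many events only changes constants, and we take such bounds without comment.

\begin{fact}[Chernoff and Azuma--Hoeffding bounds]\label{fact:scalar}
Let $X_t$ be $\calF_{t+1}$-measurable. Each of the following holds with probability at least $1-\delta$.
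\begin{enumerate}
\item If $\E_te^{X_t}\le e^b$ for all $t$, then $\sum_{t\le n}X_t\le nb+\log(1/\delta)$.
\item If every $X_t$ is $b^2$-subgaussian given $\calF_t$, or if $|X_t|\le b$ and $\E_tX_t\le0$ for all $t$, then $\sum_{t\le n}X_t\lesssim b\sqrt{n\log(1/\delta)}$.
\end{enumerate}
\end{fact}

\begin{fact}[Matrix Chernoff bound; Lemma 2.1 of \cite{Tro11} with Markov's inequality]\label{fact:matrix}
Let $X_t$ and $Y_t$ be symmetric $k\times k$ matrices, measurable with respect to $\calF_{t+1}$ and $\calF_t$ respectively, with $\log\E_te^{X_t}\preceq Y_t$. With probability at least $1-\delta$, we have $\sum_{t\le n}X_t\preceq\sum_{t\le n}Y_t+\log(k/\delta)I$.
\end{fact}

\begin{fact}[Theorem 1 of \cite{APS11}]\label{fact:selfnorm}
Let $x_t,\xi_t$ be as in Definition~\ref{def:regression}, let $A\succ0$ be deterministic, and put $A_n=A+\sum_{t\le n}x_tx_t^\top$. With probability at least $1-\delta$,
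\[
\Big\|\sum_{t\le n}\xi_tx_t\Big\|_{A_n^{-1}}^2\le\sigma^2\Big(\log\frac{\det A_n}{\det A}+2\log\frac1\delta\Big).
\]
\end{fact}

\section{Gradient Descent for Offline Regression}\label{sec:offline}

\subsection{Setup and Main Result}

Write $\avg$ for the average over $t\in[n]$, and let $\Sigma_n=\avg x_tx_t^\top$. Let $u^*$ minimize $\avg(y_t^*-\ip{u,x_t})^2$ over $\|u\|\le R$. When $\epsilon=0$ we take $u^*=w^*$. Put $\alpha=L/n=\log(\min(n,d)/\delta)/n$ and
\[
S=\min\bigg\{\sigma^2\,\frac{d+\log(1/\delta)}{n},\ \kappa R\sigma\sqrt{\frac{\log(1/\delta)}{n}}\bigg\}.
\]
For adaptive covariates, $S$ denotes the second entry of this minimum.

\begin{theorem}\label{thm:offline}
Suppose that $0<\eta<1/2$ and $n\gtrsim L/\eta$. Algorithm~\ref{alg:offline} runs in time $\poly(n,d)$, and with probability at least $1-\delta$ its output satisfies $\kappa^2\|\hat w-u^*\|_{\Sigma_n}^2\lesssim\calE$, where
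\[
\calE=\eta^2\tau^2+\eta\epsilon^2+\min\big\{R\tau\sqrt{\eta\alpha},\ \eta\sigma^2\big\}+R\epsilon\sqrt\alpha+R^2\alpha+S .
\]
If $\eta=0$, least squares over the ball of radius $R$ satisfies $\|\hat w-u^*\|_{\Sigma_n}^2\lesssim S$ with probability at least $1-\delta$.
\end{theorem}

\subsection{Algorithm Specification}

A \emph{state} is a pair $\omega=(w,V)$ in the convex set
\[
\calK=\{w\in\R^d:\|w\|\le1\}\times\{V\in\R^{(d+1)\times(d+1)}:V\succeq0,\ \Tr V\le2\}.
\]
The update has a parameter $\theta\in(0,1/2]$. It equals $1/2$ except in the misspecified offline problem, and may be read as $1/2$ on a first pass. Given a state $\omega$ and an example $(x,y)$, define
\[
\hat y=\ip{w,x},\qquad r=\hat y-y,\qquad\phi=(x,\hat y),\qquad v=\phi^\top V\phi,\qquad s=\frac{v}{4\theta^2}.
\]
The weight of the example and the update direction are
\begin{equation}\label{eq:update}
\lambda=\begin{cases}1&\text{if }|r|\le\tau,\\[2pt]\dfrac{s+\tau^2}{s+r^2}&\text{otherwise,}\end{cases}
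\qquad\quad
G(\omega;x,y)=\Big(4\lambda r\,x,\ \Big(1-\frac{1-\lambda}{\theta}\Big)\phi\phi^\top\Big).
\end{equation}
Let $\Gamma=4(\tau+1/\theta)$, and let $\Pi_\calK$ be the Euclidean projection onto $\calK$. By \emph{$N$ steps of descent along $G_1,\dots,G_N$} we mean the iteration
\[
\omega_1=0,\qquad\omega_{k+1}=\Pi_\calK\Big(\omega_k-\frac{G_k}{\Gamma\sqrt N}\Big).
\]

\begin{alg}[Offline regression]\label{alg:offline}
Put $\bar\eta=(1+\kappa/4)\eta$, which is less than $1/2$. Let $\theta$ minimize $\theta\epsilon^2+\alpha/\theta$ over $[\bar\eta,1/2]$. Run $N=\lceil\Gamma^2n^2\rceil$ steps of descent along $G_k=\avg G(\omega_k;x_t,y_t)$, and output $\hat w=\frac1N\sum_{k\le N}w_k$.
\end{alg}

\begin{remark}[Running time and kernels]
To project onto $\calK$, rescale $w$ if necessary and project the eigenvalues of $V$ onto $\{\mu\ge0:\sum_i\mu_i\le2\}$. This takes one eigendecomposition. Since $\Gamma\lesssim1/\eta\lesssim n$, the number of steps is polynomial in $n$. The iterates are supported on the span of the covariates seen so far and the extra coordinate. So this algorithm and those below can be run from the Gram matrix, even when $d$ is infinite.
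\end{remark}

\subsection{Optimization Analysis}

The next lemma contains everything we need about the weights. We use its first bound on $F$ for clean examples and its second for corrupted ones.

\begin{lemma}[Key inequality]\label{lem:key}
Let $s,\tau\ge0$ and $r,D\in\R$. Define $\lambda$ by \eqref{eq:update}, and let $F=2\lambda rD+(1-\lambda)(D^2-s)$. Then $\lambda|r|\le\tau+\sqrt{\lambda(1-\lambda)s}$, and
\[
F\ge2rD-(r^2-\tau^2)_+,\qquad\qquad F\ge-s-2\tau|D| .
\]
\end{lemma}

\begin{proof}
By definition $0\le\lambda\le1$ and $(1-\lambda)(s+r^2)=(r^2-\tau^2)_+$. Completing the square,
\[
F=2rD+(1-\lambda)(D-r)^2-(r^2-\tau^2)_+,
\]
which gives the first bound on $F$. The same identity for $\lambda$ gives $\lambda r^2\le\tau^2+(1-\lambda)s$. Multiplying by $\lambda$ and taking square roots gives the bound on $\lambda|r|$. By AM--GM it follows that $2\lambda|rD|\le2\tau|D|+\lambda s+(1-\lambda)D^2$, which gives the second bound on $F$.
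\end{proof}

For $\|u\|\le1$, let $\omega_u=\big(u,\,(u,-1)(u,-1)^\top\big)\in\calK$. The next lemma is Zinkevich's regret bound \cite{Zin03} for our directions.

\begin{lemma}[Total progress]\label{lem:ogd}
In $N$ steps of descent, suppose that each $G_k$ is an average of directions of the form $G(\omega_k;x,y)$ with $\|x\|\le1$. Then for all $\|u\|\le1$,
\[
\sum_{k=1}^N\ip{G_k,\omega_k-\omega_u}\le3\Gamma\sqrt N .
\]
\end{lemma}

\begin{proof}
We have $\|\phi\|^2\le2$, so $v\le4$ and $s\le1/\theta^2$. Lemma~\ref{lem:key} gives $4\lambda|r|\le4\tau+2/\theta$, and the matrix part of $G$ has norm at most $2/\theta$. Hence $\|G_k\|\le\Gamma$. Projection does not increase the distance to $\omega_u$, so
\[
\|\omega_{k+1}-\omega_u\|^2\le\|\omega_k-\omega_u\|^2-\frac{2}{\Gamma\sqrt N}\ip{G_k,\omega_k-\omega_u}+\frac1N .
\]
Sum over $k$ and use $\|\omega_u\|^2\le5$.
\end{proof}

To bound progress from below, we measure the tail of the noise by $h_t=(\xi_t^2-\kappa\tau^2/10)_+$.

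\begin{lemma}[Progress on one example]\label{lem:progress}
Let $\omega=(w,V)\in\calK$ and $\|u\|\le1$. Put $\Delta_t=\ip{w-u,x_t}$ and $m_t=y_t^*-\ip{u,x_t}$, and let $v_t$ be the value of $v$ at $x_t$. Then $P_t=\ip{G(\omega;x_t,y_t),\,\omega-\omega_u}$ satisfies
\begin{equation}\label{eq:progress}
\begin{split}
P_t\ge{}&\Big(1-\frac{\gamma_t}{\theta}\Big)v_t+\Big(1-\frac\kappa2-2\gamma_t\Big)\Delta_t^2\\
&-4\tau\gamma_t|\Delta_t|-4\xi_t\Delta_t-4(1-\gamma_t)m_t\Delta_t-\frac{40\theta m_t^2+20h_t}{\kappa}.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Drop the subscript $t$. Since $\ip{\phi,(u,-1)}=-\Delta$,
\[
P=4\lambda r\Delta+\Big(1-\frac{1-\lambda}{\theta}\Big)(v-\Delta^2)=v-\Delta^2+4\theta F,
\]
where $F$ is as in Lemma~\ref{lem:key} with $D=\Delta/(2\theta)$.

If $\gamma=1$, the second bound on $F$ gives $P\ge v-\Delta^2-v/\theta-4\tau|\Delta|$. This implies \eqref{eq:progress} because $\xi=0$.

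If $\gamma=0$, then $r=\Delta-m-\xi$, and the first bound on $F$ gives
\[
P\ge v+3\Delta^2-4(m+\xi)\Delta-4\theta(r^2-\tau^2)_+ .
\]
By AM--GM, $r^2\le(1+\frac\kappa4)\Delta^2+(1+\frac4\kappa)(m+\xi)^2\le(1+\frac\kappa4)\Delta^2+\frac{10}{\kappa}(m^2+\xi^2)$. Therefore $(r^2-\tau^2)_+\le(1+\frac\kappa4)\Delta^2+\frac{10}{\kappa}(m^2+h)$. Substitute this and use $4\theta\le2$.
\end{proof}

\subsection{All Inaccurate States Make Progress}

It remains to average \eqref{eq:progress} over the data. We first record what we need from the coins and the noise.

\begin{lemma}\label{lem:regularity}
Each of the following inequalities holds with probability at least $1-\delta$.
\begin{enumerate}
\item\label{it:count} $\avg\gamma_t\le2\eta+\alpha$.
\item\label{it:tail} $\sum_{t\le n}h_t\le4\sigma^2\big(7\eta^2n+\log(1/\delta)\big)$.
\item\label{it:matrix} For any fixed $c>0$: \ $c\cdot\avg\gamma_tx_tx_t^\top\preceq(e^c-1)\eta\,\Sigma_n+\alpha I$.
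\item\label{it:noise} $\|\avg\xi_tx_t\|\lesssim\sigma\sqrt{\log(1/\delta)/n}$. For oblivious covariates, also
\[
\avg\xi_t\ip{q,x_t}\lesssim\sigma\sqrt{(d+\log(1/\delta))/n}\;\|q\|_{\Sigma_n}\quad\text{simultaneously for all }q\in\R^d .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part~\ref{it:count} follows from Fact~\ref{fact:scalar}, since $\E_te^{\gamma_t}\le e^{2\eta}$.

Part~\ref{it:tail} is trivial if $\sigma=0$. Otherwise, with $g$ an independent standard Gaussian, $\E_te^{\xi_t^2/4\sigma^2}=\E_te^{g\xi_t/\sqrt2\sigma}\le\E e^{g^2/4}=\sqrt2$. Hence
\[
\E_te^{h_t/4\sigma^2}\le1+\sqrt2\,e^{-\kappa\tau^2/40\sigma^2}\le1+\sqrt2\,\eta^{2-4\eta}\le1+7\eta^2,
\]
where we used $\eta^{-4\eta}\le e^{4/e}$. Now apply Fact~\ref{fact:scalar}.

For part~\ref{it:matrix}, let $X_t=c\gamma_tx_tx_t^\top$. By convexity $e^{X_t}\preceq I+(e^c-1)\gamma_tx_tx_t^\top$. So $\log\E_te^{X_t}\preceq\E_te^{X_t}-I\preceq(e^c-1)\eta\,x_tx_t^\top$, and Fact~\ref{fact:matrix} applies. To have $k=\min(n,d)$, use the Gram--Schmidt basis of $x_1,x_2,\dots$, in which the coordinates of $x_t$ are still $\calF_t$-measurable.

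For part~\ref{it:noise}, apply Fact~\ref{fact:selfnorm} with $A=nI$. Then $A_n\preceq2nI$, and the log-determinant term is at most $\Tr\Sigma_n\le1$. For oblivious covariates, work in their span and take $A=n\Sigma_n$. Then $A_n=2n\Sigma_n$, the log-determinant term is at most $d$, and Cauchy--Schwarz gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Let $\omega=(w,V)$ be any state, and use the notation of Lemma~\ref{lem:progress} with $u=u^*$. Write $Z=\|w-u^*\|_{\Sigma_n}$, so that $Z^2=\avg\Delta_t^2$. The optimality of $u^*$ gives
\begin{equation}\label{eq:ustar}
\avg m_t^2\le\epsilon^2,\qquad\avg m_t\Delta_t\le0 .
\end{equation}
If $\eta=0$ and $w$ is the least squares solution, first-order optimality gives $\avg(\Delta_t-m_t-\xi_t)\Delta_t\le0$. So $Z^2\le\avg\xi_t\Delta_t$, and part~\ref{it:noise} of Lemma~\ref{lem:regularity} gives $Z^2\lesssim S$.

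Now let $\eta>0$, and recall that $\alpha\lesssim\eta$. Assume the inequalities of Lemma~\ref{lem:regularity}, with part~\ref{it:matrix} for both $c=\kappa/4$ and $c=\log(1/\eta)$. We claim that for every state,
\begin{equation}\label{eq:claim}
\avg P_t\ge\frac\kappa8Z^2-O(\calE/\kappa).
\end{equation}
The theorem follows from this claim. Indeed, by convexity and Lemma~\ref{lem:ogd},
\[
\frac\kappa8\|\hat w-u^*\|_{\Sigma_n}^2\le\frac1N\sum_{k=1}^N\frac\kappa8\|w_k-u^*\|_{\Sigma_n}^2\le\frac{3\Gamma}{\sqrt N}+O(\calE/\kappa),
\]
and $\Gamma/\sqrt N\le1/n\lesssim\alpha\le\calE$. To prove \eqref{eq:claim}, we average the two lines of \eqref{eq:progress} in turn.

\paragraph{The first line.} Both $\Delta_t^2$ and $v_t$ are positive semidefinite quadratic forms in $x_t$ of trace at most $4$. For $v_t$, this holds because $\Tr V\le2$ and the linear map $x\mapsto(x,\ip{w,x})$ has norm at most $\sqrt2$. Part~\ref{it:matrix} with $c=\kappa/4$, for which $e^c-1\le c(1+c)$, therefore gives
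\begin{equation}\label{eq:subsample}
\avg\gamma_tv_t\le\bar\eta\avg v_t+\frac{16\alpha}{\kappa},\qquad\avg\gamma_t\Delta_t^2\le\bar\eta Z^2+\frac{16\alpha}{\kappa}.
\end{equation}
Since $\bar\eta\le\theta\le1/2$ and $1-\kappa/2-2\bar\eta\ge\kappa/4$, the first line averages to at least $\frac\kappa4Z^2-\frac{32\alpha}{\kappa\theta}$.

\paragraph{The remaining terms.} We show that each of the four items below is $O(aZ+b/\kappa)$ for some $a,b\ge0$ with $a^2+b\lesssim\calE$. By AM--GM they then cost at most $\frac\kappa8Z^2+O(\calE/\kappa)$ in total, which proves \eqref{eq:claim}.
\begin{itemize}
\item \emph{Corruptions.} By Cauchy--Schwarz and part~\ref{it:count}, $\tau\avg\gamma_t|\Delta_t|\lesssim\tau\sqrt\eta\,(\avg\gamma_t\Delta_t^2)^{1/2}$. By \eqref{eq:subsample} this is $O(\eta\tau Z+\tau\sqrt{\eta\alpha/\kappa})$. Part~\ref{it:matrix} with $c=\log(1/\eta)$ gives $\tau^2\avg\gamma_t\Delta_t^2\lesssim\sigma^2(Z^2+\alpha)$, so it is also $O(\sigma\sqrt\eta\,Z+\eta\sigma^2+\alpha)$. Use whichever bound matches the minimum in $\calE$.
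\item \emph{Noise.} By part~\ref{it:noise}, $\avg\xi_t\Delta_t\lesssim\sqrt S\,Z+S/\kappa$.
\item \emph{Misspecification.} By \eqref{eq:ustar} and \eqref{eq:subsample},
\[
\avg(1-\gamma_t)m_t\Delta_t\le\epsilon\,(\avg\gamma_t\Delta_t^2)^{1/2}\lesssim\epsilon\sqrt\eta\,Z+\epsilon\sqrt{\alpha/\kappa}.
\]
\item \emph{The rest.} What is left is $O(\theta\epsilon^2+\alpha/\theta+\avg h_t)/\kappa$. Since $\theta$ is $\sqrt\alpha/\epsilon$ clipped to $[\bar\eta,1/2]$, we have $\theta\epsilon^2+\alpha/\theta\lesssim\eta\epsilon^2+\epsilon\sqrt\alpha+\alpha$. By part~\ref{it:tail}, $\avg h_t\lesssim\eta^2\tau^2+\alpha$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-offline}]
Apply Theorem~\ref{thm:offline} with $\epsilon=0$ and $\kappa>0.002$. The case $\eta=0$ is immediate. Otherwise we compare $\calE$ with the squares of the four terms in \eqref{eq:ckmy}. The first and last account for $\eta^2\tau^2$ and $S$. The third accounts for $R^2\alpha$, because $\alpha\lesssim\sqrt{\eta\alpha}$. For the second, bound the minimum by the geometric mean and use $\sigma\lesssim R$:
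\[
\min\{R\tau\sqrt{\eta\alpha},\,\eta\sigma^2\}\le\big(R\tau\sigma^2\eta^{3/2}\alpha^{1/2}\big)^{1/2}\lesssim\eta^{3/4}R\sigma\,\big(\alpha\log(1/\eta)\big)^{1/4}.\qedhere
\]
\end{proof}

\section{Online Regression}\label{sec:online}

The online algorithm takes one step per example. Its analysis does not use Theorem~\ref{thm:offline} or any matrix concentration.

\begin{alg}[Online regression]\label{alg:online}
Set $\theta=1/2$ and run $T$ steps of descent. In round $t$, predict $\hat y_t=\ip{w_t,x_t}$, observe $y_t$, and use the direction $G_t=G(\omega_t;x_t,y_t)$.
\end{alg}

\begin{theorem}\label{thm:online}
For $0<\eta<1/2$, with probability at least $1-\delta$, Algorithm~\ref{alg:online} satisfies
\[
\sum_{t=1}^T(\hat y_t-y_t^*)^2\lesssim B,\qquad\text{where }B=\frac{\eta^2\tau^2+\epsilon^2}{\kappa^2}\,T+\frac{R(R+\tau)}{\kappa}\sqrt{T\log(1/\delta)} .
\]
The same bound holds for $\sum_t(\hat y_t-\ip{w^*,x_t})^2$.
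\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:progress} with $\omega=\omega_t$ and $u=w^*$, so that $|m_t|\le\epsilon$. Let $c_t=2v_t+2\Delta_t^2+4\tau|\Delta_t|$. Writing $\gamma_t=\eta+(\gamma_t-\eta)$ in \eqref{eq:progress} and dropping the term $\kappa v_t\ge0$, we get
\[
P_t\ge\frac\kappa2\Delta_t^2-4(\eta\tau+\epsilon)|\Delta_t|-(\gamma_t-\eta)c_t-4\xi_t\Delta_t-\frac{20}{\kappa}(\epsilon^2+h_t).
\]
Use $4(\eta\tau+\epsilon)|\Delta_t|\le\frac\kappa4\Delta_t^2+\frac{16}{\kappa}(\eta\tau+\epsilon)^2$ and sum over $t$:
\[
\frac\kappa4\sum_t\Delta_t^2\le\sum_tP_t+\sum_t(\gamma_t-\eta)c_t+4\sum_t\xi_t\Delta_t+\frac1\kappa\,O\Big((\eta^2\tau^2+\epsilon^2)T+\sum_th_t\Big).
\]
The first sum on the right is $O((1+\tau)\sqrt T)$ by Lemma~\ref{lem:ogd}. The quantities $c_t\in[0,16+8\tau]$ and $\Delta_t\in[-2,2]$ are $\calF_t$-measurable. So the next two sums are at most $O((1+\tau)\sqrt{T\log(1/\delta)})$ by Fact~\ref{fact:scalar}. With part~\ref{it:tail} of Lemma~\ref{lem:regularity}, this gives $\sum_t\Delta_t^2\lesssim B+\log(1/\delta)/\kappa^2$.

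We also have $\sum_t\Delta_t^2\le4T$, and $\min\{T,\log(1/\delta)/\kappa^2\}\le\sqrt{T\log(1/\delta)}/\kappa\le B$. Hence $\sum_t\Delta_t^2\lesssim B$. Finally, $(\hat y_t-y_t^*)^2\le2\Delta_t^2+2\epsilon^2$.
\end{proof}

Since $\eta$ is only an upper bound on the contamination rate, for $T\ge3$ we may run the algorithm with $\max(\eta,1/T)$ in its place. Then $\tau\lesssim R\sqrt{\log T}$. So for every $\eta\in[0,1/2)$ and $\delta=1/\poly(T)$,
\begin{equation}\label{eq:B}
B\lesssim\frac{\sigma^2\eta^2\log(1/\eta)+\epsilon^2}{\kappa^2}\,T+\frac{R^2\sqrt T\log T}{\kappa}.
\end{equation}
This proves Theorem~\ref{thm:intro-online}.

\section{Putting Everything Together}\label{sec:bandits}

We use Algorithm~\ref{alg:online} as the regression oracle in the \textsc{SquareCB} algorithm of \cite{FR20}.

\begin{alg}[Contextual bandits]\label{alg:bandits}
Let $\beta=\sqrt{KT/B}$. In round $t$, let $w_t$ be the current predictor of Algorithm~\ref{alg:online}. Compute $\hat f_a=\ip{w_t,z_{ta}}$ for each action $a$, and let $b$ minimize $\hat f_a$. Draw $a_t$ from the distribution
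\begin{equation}\label{eq:igw}
p_a=\frac{1}{K+\beta(\hat f_a-\hat f_b)}\quad(a\ne b),\qquad p_b=1-\sum_{a\ne b}p_a .
\end{equation}
Pass the covariate $x_t=z_{ta_t}$ and the observed loss to Algorithm~\ref{alg:online}.
\end{alg}

\begin{theorem}\label{thm:bandits}
Let $0<\eta<1/2$ and $\delta\ge e^{-T}$, and let $B$ be as in Theorem~\ref{thm:online}. For each policy $\pi$, Algorithm~\ref{alg:bandits} satisfies $\Reg(\pi)\lesssim\sqrt{KTB}$ with probability at least $1-\delta$. With $\delta=1/T$, it also satisfies $\sup_\pi\E\Reg(\pi)\lesssim\sqrt{KTB}$.
\end{theorem}

\begin{proof}
The examples passed to Algorithm~\ref{alg:online} form an instance of online regression. So $\Delta_t=\ip{w_t-w^*,x_t}$ satisfies $\sum_t\Delta_t^2\lesssim B$ by Theorem~\ref{thm:online}.

Let $g_t=\ip{w^*,x_t}-\min_a\ip{w^*,z_{ta}}\in[0,2]$. By Lemma~\ref{lem:igw}, the expectation of $g_t-\frac\beta2\Delta_t^2$ given the past and $z_t$ is at most $2K/\beta$. Fact~\ref{fact:scalar} gives
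\[
\sum_tg_t\lesssim\frac{KT}{\beta}+\beta B+(1+\beta)\sqrt{T\log(1/\delta)}\lesssim\sqrt{KTB},
\]
where we used $\log(1/\delta)\le\sqrt{T\log(1/\delta)}\le B$. Next,
\[
\Reg(\pi)\le\sum_tg_t+2\epsilon T+\sum_t\xi_t(a_t)-\sum_t\xi_t(\pi(z_t)).
\]
Here $\epsilon T\le\sqrt{TB}$, and the two noise sums are $O(\sqrt{T\log(1/\delta)})$ in absolute value by Fact~\ref{fact:scalar}. This proves the first claim. For the second, the noise sums have mean zero and $\sum_tg_t\le2T$ always, so the failure event contributes $O(1)$.
\end{proof}

Combining Theorem~\ref{thm:bandits} with \eqref{eq:B} proves Theorem~\ref{thm:intro-bandits}.

\appendix

\section{Reduction from Contextual Bandits to Online Regression}\label{app:reduction}

The following is Lemma 3 of \cite{FR20}, with a weaker constant that shortens the proof.

\begin{lemma}\label{lem:igw}
Let $\hat f,f\in\R^K$ and $\beta>0$, and define $p$ by \eqref{eq:igw}. Put $Q=\sum_ap_a(\hat f_a-f_a)^2$. For every action $j$,
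\[
\sum_ap_a(f_a-f_j)\le\frac{2K}{\beta}+\frac\beta2Q .
\]
\end{lemma}

\begin{proof}
The left side equals
\[
\sum_ap_a(f_a-\hat f_a)+\sum_ap_a(\hat f_a-\hat f_b)+(\hat f_j-f_j)-(\hat f_j-\hat f_b).
\]
By AM--GM the first term is at most $\beta Q/4+1/\beta$, and the third is at most $\beta Q/4+1/(\beta p_j)$. By \eqref{eq:igw} the second is at most $(K-1)/\beta$. Finally $1/(\beta p_j)\le K/\beta+(\hat f_j-\hat f_b)$, which also holds for $j=b$ because $p_b\ge1/K$. Adding these bounds gives the lemma.
\end{proof}

\section{Comparison with the Original Formal Statements}\label{app:compare}

Section numbers below refer to the arXiv version of \cite{CKMY21}. That paper measures the distance of $\eta$ from $1/2$ by a parameter $\rho$, where $\rho^2=\kappa/(2\eta)$.

\paragraph{Offline regression.} Their offline theorem summarizes two formal statements. Theorem~\ref{thm:offline} implies both, for oblivious and for adaptive covariates.

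The first (their Section 5, for subgaussian noise) assumes $\eta<1/3$. Up to factors that only weaken it, it bounds $\|\hat w-u^*\|_{\Sigma_n}$ by the right side of \eqref{eq:ckmy} plus $\sqrt\eta\,\epsilon+\sqrt{R\epsilon}\,(\eta\alpha)^{1/8}$. For adaptive covariates it keeps only the second entry of the minimum. This follows as in the proof of Theorem~\ref{thm:intro-offline}, since $R\epsilon\sqrt\alpha\lesssim R\epsilon(\eta\alpha)^{1/4}$.

The second (their Section 6) assumes $0.3<\eta<1/2$ and $|\xi_t|\le\sigma$. In our notation it reads
\begin{equation}\label{eq:sos}
\kappa^2\|\hat w-w^*\|_{\Sigma_n}^2\lesssim\sigma^2+\epsilon^2+\kappa R^2\sqrt\alpha+S .
\end{equation}
In this range $\calE\lesssim\sigma^2+\epsilon^2+R^2\alpha+S$, and always $\|u^*-w^*\|_{\Sigma_n}\le2\epsilon$. This gives \eqref{eq:sos} when $\sqrt\alpha\le\kappa$. Otherwise \eqref{eq:sos} follows from $\|\hat w-w^*\|\le2R$.

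\paragraph{Online regression and contextual bandits.} In the statements of their Sections 7 and 8 we read $1/\rho$ as $\max(1,1/\rho)$, as their proofs do. Their leading terms in $\sigma$ then agree with those of \eqref{eq:B} and Theorem~\ref{thm:bandits}. With $R=1$, their sublinear terms are at least of order $T^{2/3}/\kappa^2$ and $\sqrt K\,T^{5/6}/\kappa$. Ours are $\sqrt T\log T/\kappa$ and $T^{3/4}\sqrt{K\log T/\kappa}$.

Their printed leading terms have $\epsilon$ where ours have $\epsilon/\kappa$. This makes no difference if $\epsilon=0$ or if $\eta$ is bounded away from $1/2$. Near $1/2$ their statements are deduced from \eqref{eq:sos}, which gives error $\epsilon/\kappa$, and we see no step in the deduction that removes the factor. We do not prove the version without it.

\end{document}
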